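# SHARP BOUNDS ON THE NUMBER OF LINEAR SCALARIZATIONS FOR LIPSCHITZ VECTOR EQUILIBRIUM PROBLEMS UNDER IMPROVEMENT SETS

Claude

*Autonomous unpublished manuscript*

*Under v-near $E$-subconvexlikeness, the weakly efficient solutions of a vector equilibrium problem are described by an infinite family of linear scalarizations. We determine, up to constant factors, how many of them are needed in the worst case when an additional error $\varepsilon$ is allowed. The data are single-valued and Lipschitz on a compact subset of $[0,1]^n$, and $\mathbb R^p$ is ordered componentwise. For optimization problems with $p\ge n+2$, the number has order $\varepsilon^{-n(n+1)/(2n+1)}$ for exact solutions and order $\varepsilon^{-n+(2n-j)/2^{k+1}}$ for arbitrary improvement sets, where $p-1=kn+j$ and $0\le j<n$. Both lie strictly between the order $\varepsilon^{-n/2}$ for convex problems and the order $\varepsilon^{-n}$ for equilibrium problems.*

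**Keywords:** Vector equilibrium problems; Improvement sets; Near subconvexlikeness; Scalarization; Macbeath regions

**MSC2010:** 90C29; 52A27

## 1. Introduction

Improvement sets, due to Chicco et al. [1] and Gutiérrez et al. [2], allow exact and approximate efficiency to be treated together. Chen et al. [3] brought them into vector equilibrium problems. Gutiérrez et al. [4] combined them with an algebraic version of the near subconvexlikeness of Yang et al. [5]. Liang, He and Zhang [6, Theorem 3.1] then proved that, under this weak convexity assumption, the set of weakly efficient solutions of an equilibrium problem is the union of the solution sets of its linear scalarizations.

That union is infinite. For bounded data in finite dimensions it can be replaced by a finite one, at the price of shifting the improvement set by $\varepsilon$. We ask how small the finite family can be.

For optimization problems this is a question about covering by caps. Dudley [7] and Bronshteyn and Ivanov [8] showed that $O(\varepsilon^{-(p-1)/2})$ caps of width $\varepsilon$ cover the boundary of a convex body of unit diameter in $\mathbb R^p$. Using Macbeath regions [9, 10], Arya et al. [11, 12] obtained bounds sensitive to surface area and to the volumes of the caps. Small approximations of convex Pareto sets were studied by Diakonikolas and Yannakakis [13]. For convex objectives in $n$ variables, $n+1$ criteria decide weak efficiency [14], which lowers the bound to $O(\varepsilon^{-n/2})$. For the nonconvex problems admitted in [6], we know of no earlier estimate in terms of $n$ and $p$ beyond Dudley's bound and the trivial bound $O(\varepsilon^{-n})$ for Lipschitz data.

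We consider single-valued Lipschitz problems on compact subsets of $[0,1]^n$, ordered by $\mathbb R^p_+$, that satisfy the assumption of [6]. We show that the worst-case number of scalarizations has order $\varepsilon^{-\alpha}$ and find $\alpha$ for all $n$ and $p$. For $p\ge n+2$, with $p-1=kn+j$ and $0\le j<n$, the values are as follows.

| Problems | $\alpha$ | $n=1,\ p=3$ |
|---|---|---|
| subconvexlike optimization, exact solutions | $n/2$ | $1/2$ |
| v-nearly subconvexlike optimization, exact solutions | $n(n+1)/(2n+1)$ | $2/3$ |
| v-nearly $E$-subconvexlike optimization, any $E$ | $n-(2n-j)/2^{k+1}$ | $3/4$ |
| v-nearly $E$-subconvexlike equilibrium, any $E$ | $n$ | $1$ |

Thus each of the three generalizations combined in [6] raises the exponent. The two middle rows are our main results. The other two use standard arguments and are included for comparison.

Section 2 fixes the notation and recalls Macbeath regions. Section 3 proves the upper bounds, and Section 4 constructs problems that attain them.

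## 2. Preliminaries

Let $n\ge1$, $p\ge2$, $d=p-1$, $C=\mathbb R^p_+$, $q=(1,\dots,1)$ and $0<\varepsilon<1$. The Euclidean norm is $|\cdot|$, and $B$ is the closed unit ball of $\mathbb R^d$. Constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $n$ and $p$. We identify
$$\Delta:=\{\varphi\in C^+\mid \varphi(q)=1\}$$
with the simplex of probability vectors.

A nonempty set $E\subset\mathbb R^p$ is an *improvement set* if $0\notin E$ and $E+C=E$. Exact solutions correspond to $E_0:=C\setminus\{0\}$. Put $\sigma_E(\varphi):=\inf_E\varphi$. For $F:A\times A\to\mathbb R^p$ with $F(x,x)=0$ and for $\varphi\in\Delta$, let
$$WE(F,A;E):=\{x\in A\mid F(x,y)\notin-\operatorname{int}E,\ \forall y\in A\},$$
$$S_\varphi(F,A;E):=\{x\in A\mid \varphi(F(x,y))\ge-\sigma_E(\varphi),\ \forall y\in A\}.$$
We abbreviate these to $WE(E)$ and $S_\varphi(E)$. One always has $S_\varphi(E)\subset WE(E)$.

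The mapping $F(x,\cdot)$ is *v-nearly $E$-subconvexlike* on $A$ if the vector closure of $\operatorname{cone}(F(x,A)+E)$ is convex [4]. Here $\operatorname{cone}(T)=\bigcup_{\lambda\ge0}\lambda T$. This vector closure equals the ordinary closure, because adding $\lambda q$ with $\lambda>0$ to a point of the closure gives a point of the cone.

**Lemma 2.1** ([6, Theorem 3.1]). If $F(x,\cdot)$ is v-nearly $E$-subconvexlike on $A$ for every $x\in A$, then $WE(E)=\bigcup_{\varphi\in\Delta}S_\varphi(E)$.

In [6] the union runs over $E^+\setminus\{0\}$. It is the same union, since $E^+\subset C^+$ and $S_\varphi(E)=\emptyset$ when $\sigma_E(\varphi)<0$.

**Definition 2.1.** $N(F,A;E,\varepsilon)$ is the least cardinality of a set $\Phi\subset\Delta$ such that
$$WE(E)\subset\bigcup_{\varphi\in\Phi}S_\varphi(E+\varepsilon q).$$

The right-hand side is automatically contained in $WE(E+\varepsilon q)$.

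**Definition 2.2.** Let $\mathcal P_4$ be the class of triples $(F,A,E)$ that satisfy the hypothesis of Lemma 2.1, where $A\subset[0,1]^n$ is nonempty and compact and
$$\|F(x,y)-F(x',y')\|_\infty\le|x-x'|+|y-y'|.$$
We define three subclasses:

- $\mathcal P_3\subset\mathcal P_4$, by requiring $F(x,y)=g(y)-g(x)$ for some $g:A\to\mathbb R^p$;
- $\mathcal P_2\subset\mathcal P_3$, by requiring $E=E_0$;
- $\mathcal P_1\subset\mathcal P_2$, by requiring that $g(A)+C$ be convex.

Let $N_i(\varepsilon)$ be the supremum of $N(F,A;E,\varepsilon)$ over $\mathcal P_i$. Writing $d=kn+j$ with $0\le j<n$, put
$$\alpha_1=\frac{\min\{n,d\}}2,\quad 
\alpha_2=\begin{cases}d/2,& d\le n,\\[2pt] \dfrac{n(n+1)}{2n+1},& d>n,\end{cases}\quad 
\alpha_3=n-\frac{2n-j}{2^{k+1}},\quad \alpha_4=\min\{n,d\}.$$
Note that $\alpha_3=d/2$ when $d\le n$.

Fix a linear isometry $J:\mathbb R^d\to q^\perp$, and write
$$[z,\tau]:=Jz+\tau q,\qquad \varphi_\xi([z,\tau]):=\tau-\langle\xi,z\rangle .$$
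The functional $\varphi_\xi$ is given by the vector $q/p-J\xi$. Hence $\Lambda:=\{\xi\mid\varphi_\xi\in\Delta\}$ is a simplex with $p^{-1}B\subset\Lambda\subset B$, and $\varphi_\xi$ is strictly positive exactly when $\xi\in\operatorname{int}\Lambda$.

For the rest of this section, let $A\subset[0,1]^n$ be compact and $F(x,y)=g(y)-g(x)$, where $\|g(x)-g(y)\|_\infty\le|x-y|$. Put $K=g(A)$ and let $K'$ be its image under $[z,\tau]\mapsto z$. Translating $g$, we assume $0\in K$. Then
$$K'\subset\sqrt{np}\,B,\quad\text{and }K'\text{ is covered by }O(\rho^{-n})\text{ balls of radius }\rho\text{ for each }\rho\in(0,1].\tag{1}$$

Let $P=\operatorname{cl}\operatorname{conv}(K+E)$. For $t\geq 0$, we have $x\in S_\varphi(E+tq)$ if and only if $\varphi(g(x))\le\inf_P\varphi+t$. Assume that some $S_\varphi(E)$ is nonempty. Then $P=P+C\ne\mathbb R^p$, so $P$ is the epigraph of a convex function $u:\mathbb R^d\to\mathbb R$ whose subgradients lie in $\Lambda$. In particular, $u$ is 1-Lipschitz. If $x\in S_\varphi(E)$ and $g(x)=[z,\tau]$, then $g(x)\notin\operatorname{int}P$, so $\tau\le u(z)$.

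**Definition 2.3.** Put $v(z)=u(z)+\varepsilon|z|$ and
$$\Theta_z(h)=v(z+h)+v(z-h)-2v(z),\qquad M(z)=\{h\mid\Theta_z(h)\le\varepsilon\}.$$
Points $z_1,\dots,z_N$ are *separated* if the sets $z_i+\frac1{20}M(z_i)$ are pairwise disjoint.

The set $z+M(z)$ is the projection of a Macbeath region of the epigraph of $v$. The function $\Theta_z$ is convex and even, and $2\varepsilon(|h|-|z|)\le\Theta_z(h)\le4|h|$. Thus $M(z)$ is a symmetric convex body with
$$\tfrac\varepsilon4B\subset M(z)\subset(|z|+\tfrac12)B.$$
Its norm is denoted by $\|\cdot\|_z$ and its polar by $M(z)^\circ$. By convexity, $\Theta_z(h)\le t\varepsilon$ with $t\ge1$ implies $\|h\|_z\le t$.

**Lemma 2.2** ([15]). Every convex body $T\subset\mathbb R^d$ satisfies $\eta+\mathcal E\subset T\subset\eta+d\,\mathcal E$ for some point $\eta$ and some ellipsoid $\mathcal E$ centred at $0$. If $T=-T$, then $\mathcal E\subset T\subset\sqrt d\,\mathcal E$.

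The next two lemmas adapt familiar properties of Macbeath regions [10, 11, 12].

**Lemma 2.3.**

(i) If $\|w-z\|_z\le\frac12$, then $M(z)\subset4M(w)$. If $\|w-z\|_z\le\frac18$, then also $M(w)\subset4M(z)$.

(ii) Every bounded set $W\subset\mathbb R^d$ contains separated points $z_1,\dots,z_N$ with $W\subset\bigcup_i(z_i+M(z_i))$.

(iii) If $g(x)=[z,\tau]$, $\tau\le u(z)$, $z\in w+M(w)$ and $\xi\in\partial u(w)$, then $x\in S_{\varphi_\xi}(E+\varepsilon q)$.

*Proof.* (i) Subtract from $v$ an affine function supporting it at $z$. The difference takes values in $[0,\varepsilon]$ on $z+M(z)$. So $\Theta_w(h)\le2\varepsilon$ for $h\in\frac12M(z)$, which gives $M(z)\subset4M(w)$. If $\|w-z\|_z\le\frac18$, then $\|z-w\|_w\le\frac12$, and we can exchange $z$ and $w$.

(ii) Separated subsets of $W$ have bounded size, so there is a maximal one. For $z\in W$, the set $z+\frac1{20}M(z)$ meets some $z_i+\frac1{20}M(z_i)$. By (i), $M(z)\subset16M(z_i)$, so $\|z-z_i\|_{z_i}\le\frac{17}{20}$.

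(iii) With $h=z-w$, we have
$$u(z)-u(w)-\langle\xi,h\rangle\le u(w+h)+u(w-h)-2u(w)\le\varepsilon.$$
Hence $\varphi_\xi(g(x))\le u(w)-\langle\xi,w\rangle+\varepsilon=\inf_P\varphi_\xi+\varepsilon$. □

**Lemma 2.4.** For each $z$ there is a translate $G(z)\subset2B$ of $\frac{\varepsilon}{8d}M(z)^\circ$ such that, for every $\eta\in G(z)$, the function $\omega(w)=v(w)-v(z)-\langle\eta,w-z\rangle$ satisfies
$$\omega(w)\ge\frac{\varepsilon}{8d}\|w-z\|_z-\varepsilon\ \text{ on }\mathbb R^d,\qquad \omega\le2\varepsilon\ \text{ on }z+M(z).\tag{2}$$

*Proof.* Let $T=\{\eta\mid v(w)\ge v(z)+\langle\eta,w-z\rangle-\varepsilon,\ \forall w\}$. This is a compact convex subset of $2B$. Take $\eta_0\in\partial v(z)\subset T$ and $h$ with $\|h\|_z=1$, and put
$$f(t)=v(z+th)-v(z)-t\langle\eta_0,h\rangle\ge0.$$
Since $f(1)+f(-1)=\varepsilon$, we may change the sign of $h$ so that $f(1)\ge\varepsilon/2$. Then $f(t)\ge\varepsilon t/2-\varepsilon$ for all $t$. By the Hahn–Banach theorem, some $\eta_1\in T$ satisfies $\langle\eta_1-\eta_0,h\rangle=\varepsilon/2$. Comparing support functions gives $T-T\supset\frac\varepsilon2M(z)^\circ$.

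By Lemma 2.2, $T$ contains a set $\bar\eta+\frac{\varepsilon}{4d}M(z)^\circ$. Put $G(z)=\bar\eta+\frac{\varepsilon}{8d}M(z)^\circ$. For $\eta\in G(z)$ we have $\eta+\frac{\varepsilon}{8d}M(z)^\circ\subset T$, which is the first inequality in (2). The second follows from $\omega\ge-\varepsilon$ and $\omega(z+h)+\omega(z-h)=\Theta_z(h)$. □

## 3. Linear scalarization by finitely many functionals

We keep the notation of Section 2. The main tool is a packing inequality that holds at every scale. For $a,\rho>0$, put
$$\kappa(a,\rho)=\max\{\min\{a/\rho,1\},\ \varepsilon/a\}.$$
Given separated points $z_i$, write $M_i=M(z_i)$, and let $a_{i1}\le\dots\le a_{id}$ be the semiaxes of an ellipsoid $\mathcal E_i$ with $\mathcal E_i\subset M_i\subset\sqrt d\,\mathcal E_i$.

**Lemma 3.1.** If separated points $z_1,\dots,z_N$ lie in a ball of radius $\rho$, then
$$\sum_{i=1}^N\prod_{l=1}^d\kappa(a_{il},\rho)\lesssim1.$$

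*Proof.* The sets
$$R_i=z_i+\bigl(\tfrac12M_i\cap\rho B\bigr)+\rho\,G(z_i)$$
lie in a ball of radius $4\rho$. Each $R_i$ is convex and centrally symmetric. Since $M_i^\circ\supset d^{-1/2}\mathcal E_i^\circ$, it extends from its centre by $\gtrsim\rho\,\kappa(a_{il},\rho)$ along the $l$-th axis of $\mathcal E_i$. Hence
$$\operatorname{vol}R_i\gtrsim\rho^d\prod_l\kappa(a_{il},\rho).$$
It remains to show that each point belongs to $O(1)$ of the sets $R_i$.

Suppose that $R_i$ meets $R_m$. Then $w+\rho\eta=w'+\rho\eta'$ for some $w\in z_i+\frac12M_i$, $w'\in z_m+\frac12M_m$, $\eta\in G(z_i)$ and $\eta'\in G(z_m)$. Let $\omega$ and $\omega'$ be the functions of Lemma 2.4 for $(z_i,\eta)$ and $(z_m,\eta')$. Then
$$\omega(w')-\omega(w)+\omega'(w)-\omega'(w')=\langle\eta-\eta',w-w'\rangle=-|w-w'|^2/\rho\le0.$$
By (2), $\omega(w')\le5\varepsilon$, and hence $\|w'-z_i\|_{z_i}\le48d$.

Put $w''=z_i-(w'-z_i)/(48d)$ and $\lambda=1/(48d+1)$. Then $w''\in z_i+M_i$ and $z_i=(1-\lambda)w''+\lambda w'$. For $h\in M(w')$, convexity gives
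$$\Theta_{z_i}(\lambda h)=\omega(z_i+\lambda h)+\omega(z_i-\lambda h)\le2(1-\lambda)\omega(w'')+\lambda\bigl(2\omega(w')+\varepsilon\bigr)\le11\varepsilon.$$
With Lemma 2.3 (i), this yields $M_m\subset4M(w')\subset44\lambda^{-1}M_i$. Therefore $z_m+M_m\subset z_i+cM_i$, where $c$ depends only on $d$.

Among the sets $R_m$ that contain a given point, choose $R_i$ with $\operatorname{vol}M_i$ least. The corresponding sets $z_m+\frac1{20}M_m$ are disjoint and lie in $z_i+cM_i$. So there are at most $(20c)^d$ of them. □

**Theorem 3.1.** Let $A\subset[0,1]^n$ be compact, let $F(x,y)=g(y)-g(x)$ with $\|g(x)-g(y)\|_\infty\le|x-y|$, and let $E$ be any improvement set. Then there is a set $\Phi\subset\Delta$ with $O(\varepsilon^{-\alpha_3})$ elements such that
$$\bigcup_{\varphi\in\Delta}S_\varphi(E)\subset\bigcup_{\varphi\in\Phi}S_\varphi(E+\varepsilon q).$$

*Proof.* We may assume that the left-hand side is nonempty. Apply Lemma 2.3 (ii) to $K'$ and choose $\xi_i\in\partial u(z_i)$. By Lemma 2.3 (iii), the functionals $\varphi_{\xi_1},\dots,\varphi_{\xi_N}$ give the inclusion. By (1) and Lemma 3.1,
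$$\sum_{i=1}^N\prod_{l=1}^d\kappa(a_{il},\rho)\lesssim\rho^{-n},\qquad0<\rho\le1.\tag{3}$$

We use (3) at the scales $\rho_m=\varepsilon^{1-2^{-m}}$, $0\le m\le k$, with the weights $\theta_0=2^{-k}$ and $\theta_m=2^{m-k-1}$ for $m\ge1$. These satisfy
$$\sum_m\theta_m=1,\qquad\sum_m\theta_m2^{-m}=\frac{k+2}{2^{k+1}}.$$
We claim that
$$\prod_{m=0}^k\kappa(a,\rho_m)^{\theta_m}\ge\varepsilon^{1/2^{k+1}}\qquad\text{for all }a>0.\tag{4}$$

Write $a=\varepsilon^{1-s}$. Then $\kappa(a,\rho_m)=\varepsilon^{t_m}$ with $t_m=\min\{s,(2^{-m}-s)^+\}$, and (4) says that
$$2t_0+\sum_{m=1}^k2^mt_m\le1.$$
This is clear for $s\le0$ and for $s\ge\frac12$. If $2^{-r-1}\le s<2^{-r}$ with $r\ge1$, then all $t_m$ are nonnegative and $t_m=0$ for $m>r$. So the sum is at most
$$2s+\sum_{m=1}^{r-1}2^ms+2^r(2^{-r}-s)=1.$$
This proves (4).

By (4), Hölder's inequality and (3),
$$N\varepsilon^{d/2^{k+1}}\le\prod_{m=0}^k\Bigl(\sum_i\prod_l\kappa(a_{il},\rho_m)\Bigr)^{\theta_m}\lesssim\prod_{m=0}^k\rho_m^{-n\theta_m}=\varepsilon^{-n+n(k+2)/2^{k+1}}.$$
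Since $n(k+2)-d=2n-j$, we obtain $N\lesssim\varepsilon^{-\alpha_3}$. □

**Remark 3.1.** (i) Theorem 3.1 needs no convexity assumption. For $d\le n$ it gives the exponent $d/2$ of [7, 8]. For $d>n$ its exponent is smaller than both $d/2$ and $n$.

(ii) The pairing of a Macbeath region with its polar comes from [11, 12]. For $\rho$ of order 1, Lemma 3.1 gives an analogue of the volume-sensitive bound [12, Theorem 4.2]. Adding a slope to a point, as in $R_i$, is the device of Minty [16] and of [7, 8].

For exact solutions, the hypothesis of Lemma 2.1 allows a smaller exponent. We need two auxiliary lemmas. Call $z\in\mathbb R^d$ *regular* if $\partial u(z)\subset\operatorname{int}\Lambda$. The regular points form an open set, because $\partial u$ is upper semicontinuous.

**Lemma 3.2.** Consider a problem in $\mathcal P_2$. If $z$ is regular and $[z,u(z)]\notin K$, then $z$ is interior to a convex body $U\subset\mathbb R^d$ such that $u$ is affine on $U$ and $\operatorname{bd}U\subset K'$. Consequently, for every regular $z$, the function $u$ is affine on the ball about $z$ of radius $\operatorname{dist}(z,K')$.

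*Proof.* Put $S=K+C$, so that $P=\operatorname{conv}S$. Choose $\xi\in\partial u(z)$, put $\varphi=\varphi_\xi$, and let $Q$ be the set of minimizers of $\varphi$ on $P$. Since $\varphi$ is strictly positive, $Q$ is compact and $Q\cap S\subset K$. For $b\in Q$, define the subspace
$$L_b=\{y\mid b\pm ty\in Q\text{ for some }t>0\}\subset\ker\varphi.$$

*Claim: if $b\in Q\setminus K$ and $\psi\in\Delta$ vanishes on $L_b$, then $b$ minimizes $\psi$ on $P$.*

Fix $s_0\in K$ and $0<r<\operatorname{dist}(b,S)$. Let $t_r>0$ be the least $t\geq 0$ with $\operatorname{dist}(b+t(s_0-b),S)\le r$. Put $b_r=b+t_r(s_0-b)$, and choose $s\in K$ and $c\in C$ with $|b_r-s-c|=r$. The set
$$V=\operatorname{conv}\{b,b_r\}+\{y\mid|y|<r\}-C$$
is open, convex and disjoint from $S$. It contains $b$, and $s\in\operatorname{cl}V$.

By hypothesis, $\operatorname{cl}\operatorname{cone}(S-s)$ is convex, so it contains $b-s$. Hence there are points $y_m\to b$ such that the ray from $s$ through $y_m$ meets $S\setminus\{s\}$. For large $m$, the segment $(s,y_m]$ lies in $V$ and $\operatorname{dist}(y_m,S)>r$. So the ray meets $S$ at distance more than $r$ beyond $y_m$. Since $P$ is closed and convex,
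$$b+r\,\frac{b-s}{|b-s|}\in P.$$
Thus $b$ is interior to a segment of $P$ with endpoint $s$. This segment lies in $Q$, so $s-b\in L_b$. It follows that
$$t_r\,\psi(s_0-b)\ge\psi(s+c-b)-r\ge-r.$$
As $r\downarrow0$, the numbers $t_r$ do not decrease. Hence $\psi(s_0)\ge\psi(b)$, which proves the claim.

Now take $b=[z,u(z)]$. If $L_b\ne\ker\varphi$, the functionals $\psi$ that vanish on $L_b$ and satisfy $\psi(q)=1$ include a line through $\varphi$. This line meets the relative boundary of $\Delta$, and then the claim contradicts the regularity of $z$. So $Q$ has dimension $d$, and $b$ lies in its relative interior.

Suppose that a relative boundary point $b'$ of $Q$ is not in $K$. Since $b-b'\notin L_{b'}$, some linear functional $\chi$ vanishes on $L_{b'}$ and has $\chi(b-b')<0$. For small $t>0$, a positive multiple $\psi$ of $\varphi+t\chi$ belongs to $\Delta$. It vanishes on $L_{b'}$ and satisfies $\psi(b)<\psi(b')$, contrary to the claim. Therefore the projection $U$ of $Q$ has the stated properties. □

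For $I\subset\{1,\dots,p\}$, let $g_I$ consist of the coordinates of $g$ indexed by $I$. Passing from $g$ to $g_I$ preserves membership in $\mathcal P_1$ and in $\mathcal P_2$, since a linear image of a set with convex closure has convex closure. Functionals on $\mathbb R^I$ are extended by zero.

**Lemma 3.3.** For a problem in $\mathcal P_2$, every $x\in WE(E_0)$ belongs to $S_\varphi(E_0)$ for some $\varphi\in\Delta$ with at most $n+2$ nonzero coordinates. In $\mathcal P_1$, $n+1$ coordinates suffice.

*Proof.* By Lemma 2.1, we can choose $\varphi$ with $x\in S_\varphi(E_0)$ and with minimal support $I$. We may assume $|I|\ge2$ and replace $g$ by $g_I$, so that $d=|I|-1$. By minimality, $g(x)=[z,u(z)]$ with $z$ regular.

By (1), $K'$ has Hausdorff dimension at most $n$. If $[w,u(w)]\in K$ for all regular $w$, then $K'$ has interior points, so $d\le n$. This is always the case when $P=K+C$. Otherwise, Lemma 3.2 shows that $K'$ contains the boundary of a convex body, so $d-1\le n$. □

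**Theorem 3.2.** $N_i(\varepsilon)\lesssim\varepsilon^{-\alpha_i}$ for $i=1,2,3,4$.

*Proof.* **The classes $\mathcal P_3$ and $\mathcal P_1$.** For $\mathcal P_3$, combine Lemma 2.1 and Theorem 3.1. This also settles $\mathcal P_1$ and $\mathcal P_2$ when $d\le n$. For $\mathcal P_1$ with $d>n$, use Lemma 3.3 and apply Theorem 3.1 to each $g_I$ with $|I|=n+1$.

**The class $\mathcal P_2$ with $d>n$.** By Lemma 3.3, it suffices to treat each $g_I$ with $|I|=n+2$. So let $d=n+1$. Let $W$ be the set of $z\in K'$ such that all points of $z+\frac1{20}M(z)$ are regular. Every $x\in WE(E_0)$ has $g(x)=[z,u(z)]$ for some $z\in K'$.

Suppose first that $z\notin W$. Then there are $w\in z+\frac1{20}M(z)$ and $\xi\in\partial u(w)\cap\operatorname{bd}\Lambda$. By Lemma 2.3 (i) and (iii), $x\in S_{\varphi_\xi}(E_0+\varepsilon q)$, and $\varphi_\xi$ has at most $n+1$ nonzero coordinates. Apply Theorem 3.1 to each $g_I$ with $|I|=n+1$, using the improvement set $E_0+\varepsilon q$ of $\mathbb R^I$. It covers all these $x$ by $O(\varepsilon^{-n/2})$ sets $S_\varphi(E_0+2\varepsilon q)$.

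By Lemma 2.3 (ii) and (iii), the remaining solutions are covered by $N$ sets $S_\varphi(E_0+\varepsilon q)$, where $z_1,\dots,z_N\in W$ are separated. We bound $N$ by two volume estimates. First, Lemma 3.1 with $\rho=\sqrt{np}$ gives
$$\sum_i\frac{\varepsilon^d}{\operatorname{vol}M_i}\lesssim1.\tag{5}$$

Next, let $w\in z_i+\frac1{20}M_i$ and $r=\operatorname{dist}(w,K')$. Note that $r\lesssim1$. By Lemma 3.2, $\Theta_w(h)\le2\varepsilon|h|$ for $|h|\le r$. Hence
$$\min\{r,\tfrac12\}B\subset M(w)\subset4M_i\subset4\sqrt d\,\mathcal E_i,$$
so $r\lesssim a_{i1}$. Thus the disjoint sets $z_i+\frac1{20}M_i$ with $a_{i1}\le a$ lie within distance $O(\min\{a,1\})$ of $K'$. Since $d-n=1$, (1) gives
$$\sum_{i:\ a_{i1}\le a}\operatorname{vol}M_i\lesssim a\qquad\text{for all }a>0.\tag{6}$$

Put $\delta=\varepsilon^{(n+1)/(2n+1)}$ and count the indices in three groups.

- By (5), $O((\delta/\varepsilon)^{n+1})$ indices have $\operatorname{vol}M_i\le\delta^{n+1}$.
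- By (6), $O(\delta^{-n})$ indices have $\operatorname{vol}M_i>\delta^{n+1}$ and $a_{i1}\le\delta$.
- By (6) and $\operatorname{vol}M_i\gtrsim a_{i1}^{n+1}$, for each $m\ge0$ there are $O((2^m\delta)^{-n})$ indices with $2^m\delta<a_{i1}\le2^{m+1}\delta$.

Summing,
$$N\lesssim(\delta/\varepsilon)^{n+1}+\delta^{-n}=2\varepsilon^{-n(n+1)/(2n+1)}.$$
As $n/2<\alpha_2$, replacing $\varepsilon$ by $\varepsilon/2$ completes this case.

**The class $\mathcal P_4$.** If $x\in S_\varphi(E)$, $x'\in A$ and $|x'-x|\le\varepsilon$, then $x'\in S_\varphi(E+\varepsilon q)$. Applying Lemma 2.1 to an $\varepsilon$-net in $WE(E)$ gives $N_4(\varepsilon)\lesssim\varepsilon^{-n}$.

For the other bound, split $\Delta$ into $O(\varepsilon^{-d})$ pieces of $\ell_1$-diameter at most $\varepsilon/(2\sqrt n)$. The function $\sigma_E$ is bounded above on $\Delta$. In each piece where it is not identically $-\infty$, choose $\varphi$ maximizing it to within $\varepsilon/2$. Since $\|F\|_\infty\le\sqrt n$, we have $S_\psi(E)\subset S_\varphi(E+\varepsilon q)$ for all $\psi$ in that piece. Hence $N_4(\varepsilon)\lesssim\varepsilon^{-d}$. □

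## 4. Lower bounds

The two main examples use a convex function on a grid. Let $D\le d$, and regard $\mathbb R^D$ as a coordinate subspace of $\mathbb R^d$. Choose numbers $\delta_l>0$ and positive integers $m_l$ with
$$2\varepsilon m_l\le\delta_l/p^2,\qquad1\le l\le D.\tag{7}$$
Let $\vartheta$ be the piecewise linear interpolant of $t^2$ at the integers, and put
$$\Pi=\prod_l[0,m_l\delta_l],\qquad\Gamma=\Pi\cap\prod_l\delta_l\mathbb Z,\qquad f(z)=\varepsilon\sum_l\vartheta(z_l/\delta_l),\qquad y_z=[z,f(z)].$$
The function $f$ is convex, affine on each cell of the grid, and 1-Lipschitz on $\Pi$.

**Lemma 4.1.**

(i) For each $z\in\Gamma$ there is a strictly positive $\varphi^z\in\Delta$ such that $\varphi^z(y_w)\ge\varphi^z(y_z)$ for $w\in\Pi$, and $\varphi^z(y_w)\ge\varphi^z(y_z)+\varepsilon$ for $w\in\Gamma\setminus\{z\}$.

(ii) For each $\varphi\in\Delta$, at most $3^D$ points $z\in\Gamma$ satisfy $\varphi(y_z)\le\min_{w\in\Gamma}\varphi(y_w)+\varepsilon$.

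*Proof.* (i) Take $\varphi^z=\varphi_\xi$ with $\xi_l=2\varepsilon z_l/\delta_l^2$. Then $\xi\in\partial f(z)$, and $|\xi|<1/p$ by (7). For $w\in\Gamma$,
$$\varphi^z(y_w)-\varphi^z(y_z)=\varepsilon\sum_l(w_l-z_l)^2/\delta_l^2.$$

(ii) In the integer variables $t_l=z_l/\delta_l$, the quantity $\varphi(y_z)/\varepsilon$ has the form $\sum_l(t_l^2-c_lt_l)$. Each summand must be within 1 of its minimum on $\{0,\dots,m_l\}$. If this held at $t$ and at $t'\ge t+3$, the value at $t+1$ would lie at least 2 below the chord, hence below the minimum. So each $t_l$ has at most three possible values. □

The next lemma folds an $n$-dimensional cube onto the $n$-skeleton of an $(n+1)$-dimensional grid. Related foldings of lattices appear in [17, 18].

**Lemma 4.2.** Let $b\ge2$ be an integer and $a=b^n$. Let $\Sigma$ be the set of points of $[0,a]^{n+1}$ with at least one integer coordinate. There is a surjection $\Psi:[0,1]^n\to\Sigma$ with Lipschitz constant $O(ab)$.

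*Proof.* Let $\Omega\subset\mathbb R^{n+1}$ be the union of the segments
$$[0,a]e_i+tb^re_l,\qquad i\ne l,\quad t\in\{0,\dots,b\},\quad r\in\{0,\dots,n-1\}.$$
It is a connected union of $O(ab)$ unit edges of the integer lattice. Traversing every edge twice gives a surjection $\gamma:[0,1]\to\Omega$ with Lipschitz constant $O(ab)$.

Obtain $\Psi(x)$ from $\gamma(x_1)+\dots+\gamma(x_n)$ by replacing each coordinate by its minimum with $a$. Each summand has at most one noninteger coordinate, so $\Psi(x)\in\Sigma$.

Conversely, let $\zeta\in\Sigma$ with $\zeta_l$ an integer. Write $\zeta_l=\sum_{r=0}^{n-1}t_rb^r$ with $t_r\in\{0,\dots,b\}$, and let $i_0,\dots,i_{n-1}$ be the indices other than $l$. Then
$$\zeta=\sum_{r=0}^{n-1}\bigl(\zeta_{i_r}e_{i_r}+t_rb^re_l\bigr)$$
is a sum of $n$ points of $\Omega$. □

**Theorem 4.1.** $N_i(\varepsilon)\gtrsim\varepsilon^{-\alpha_i}$ for $i=1,2,3,4$. Hence $N_i(\varepsilon)$ has order exactly $\varepsilon^{-\alpha_i}$. For $i=1,2,4$ the lower bound is attained with $E=E_0$ and $A$ convex. For $i=3$ it is attained with the fixed improvement set $E=\frac18q+C$.

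*Proof.* Each $N_i$ is nonincreasing and at least 1. So it suffices to treat a sequence of values $\varepsilon\to0$ with bounded consecutive ratios. When $E=E_0$, a Lipschitz constant $O(1)$ is enough, because dividing both $F$ and $\varepsilon$ by a constant does not change $N$.

**The classes $\mathcal P_1$ and $\mathcal P_4$.** Let $m=\min\{n,d\}$ and $A=[0,p^{-2}]^m$, viewed in both $\mathbb R^n$ and $\mathbb R^d$. Then $A\subset\operatorname{int}\Lambda$.

The mapping $g(x)=[x,|x|^2/2]$ has convex coordinates, and $\varphi_\xi(g(x))=(|x-\xi|^2-|\xi|^2)/2$. Each $x\in A$ is a solution, as the choice $\xi=x$ shows. Comparing two points with their midpoint shows that $S_{\varphi_\xi}(E_0+\varepsilon q)$ has diameter at most $\sqrt{8\varepsilon}$. Thus $N_1(\varepsilon)\gtrsim\varepsilon^{-m/2}$. This also settles $\mathcal P_2$ when $d\le n$.

The bifunction $F(x,y)=[y-x,\langle x,y-x\rangle]$ is affine in $y$, and $\varphi_\xi(F(x,y))=\langle x-\xi,y-x\rangle$. Again each $x\in A$ is a solution. Suppose that $x\in S_{\varphi_\xi}(E_0+\varepsilon q)$ has its first $m$ coordinates in the middle third of $[0,p^{-2}]$. Taking $y=x\pm e_l/(3p^2)$ gives $|x_l-\xi_l|\le3p^2\varepsilon$ for $l\le m$. Thus $N_4(\varepsilon)\gtrsim\varepsilon^{-m}$.

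**The class $\mathcal P_2$ with $d>n$.** With $a,b,\Psi$ as in Lemma 4.2, take
$$D=n+1,\qquad m_l=a,\qquad\delta_l=\delta=\frac1{ab},\qquad\varepsilon=\frac1{2p^2b^{2n+1}}.$$
Then (7) holds. The mapping $g(x)=y_{\delta\Psi(x)}$ on $A=[0,1]^n$ has Lipschitz constant $O(1)$. Its image $K$ is the graph of $f$ over the boundaries of all the cells.

We check the hypothesis of Lemma 2.1. Let $Q$ be the graph of $f$ over $\Pi$, so that $Q+C$ is convex. Take $s\in K$ and $y\in Q\setminus K$. The point $y$ lies over the interior of a cell.

- If $s$ lies over the closed cell, the ray from $s$ through $y$ stays in $Q$ until it meets $K$ again, because $f$ is affine there.
- Otherwise, some point of the open segment $(s,y)$ lies over the boundary of the cell. It lies on or above $Q$, so it belongs to $K+C$.

In both cases, $y-s$ is a positive multiple of a point of $K+C-s$. The same is then true of every point of $y-s+C$. Therefore
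$$\operatorname{cone}(K+C-s)=\operatorname{cone}(Q+C-s),$$
and this cone is convex. Replacing $C$ by $E_0$ does not change its closure.

By Lemma 4.1 (i), every $y_z$ with $z\in\Gamma$ is the value of a solution. By Lemma 4.1 (ii), one set $S_\varphi(E_0+\varepsilon q)$ accounts for at most $3^{n+1}$ of these values. Hence
$$N\ge(a/3)^{n+1}\gtrsim\varepsilon^{-n(n+1)/(2n+1)}.$$

**The class $\mathcal P_3$.** Take $D=d$, $c=1/(4p^2)$ and, for small $\varepsilon$,
$$\beta_l=2^{-\lceil l/n\rceil},\qquad\delta_l=\varepsilon^{1-\beta_l},\qquad m_l=\lfloor c\,\varepsilon^{-\beta_l}\rfloor.$$
Then (7) holds. Since $\sum_l\beta_l=n(1-2^{-k})+j2^{-k-1}=\alpha_3$, the grid $\Gamma$ has $\gtrsim\varepsilon^{-\alpha_3}$ points. Moreover,
$$m_l\delta_l\le c\ \text{ for all }l,\qquad m_l\delta_l\le c\,\delta_{l-n}\ \text{ for }l>n.\tag{8}$$

Define $\pi:\Gamma\to[0,\frac1{16}]^n$ by $\pi(z)_i=\sum_{l\equiv i\ (\mathrm{mod}\ n)}z_l$. Let $z,w\in\Gamma$, and let $l$ be the first index in a residue class at which they differ. Then $|z_l-w_l|\ge\delta_l$. By (8), the absolute differences at the later indices of this class total at most $dc\,\delta_l\le\delta_l/2$. Hence, for $z\ne w$,
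$$|\pi(z)-\pi(w)|\ge\tfrac12\|z-w\|_\infty\ge\varepsilon/2.\tag{9}$$

For each $z\in\Gamma$, choose a sequence $(\nu_{z,r})_{r\ge1}$ dense in the unit sphere of $\ker\varphi^z$. With $\mu_r=2^{-r}\varepsilon/8$, define
$$g_0(\pi(z))=y_z,\qquad g_0(\pi(z)+\mu_re_1)=y_z+\mu_r\nu_{z,r}.$$
The domain $A_0$ of $g_0$ is a compact subset of $[0,\frac14]^n$. The mapping $g_0$ is 3-Lipschitz on the points attached to a single $z$, and by (9) it has Lipschitz constant $O(1)$ on $A_0$.

Put $K_0=g_0(A_0)$. By Lemma 4.1 (i) and $\mu_r<\varepsilon$, the point $y_z$ minimizes $\varphi^z$ on $K_0$. The density of the directions $\nu_{z,r}$ then gives
$$\operatorname{cl}\operatorname{cone}(K_0-y_z+C)=\{y\mid\varphi^z(y)\ge0\}.\tag{10}$$

Choose a constant $L\geq 1$, depending only on $n$ and $p$, such that $g_0/L$ has Lipschitz constant at most $1/(2\sqrt n)$. Then $K_0/L$ has diameter at most $\frac18$. Put $x_z=\pi(z)+\frac34e_1$ and
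$$A=A_0\cup\{x_z\mid z\in\Gamma\},\qquad g=g_0/L\ \text{ on }A_0,\qquad g(x_z)=y_z/L+\tfrac18q.$$
The two parts of $A$ are at distance at least $\frac12$, and any two values of $g$ differ by at most $\frac14$ in $\|\cdot\|_\infty$. So $g$ is 1-Lipschitz.

Let $E=\frac18q+C$. For $x\in A_0$, the set $g(A)-g(x)+E$ lies between $E$ and $C$, so the closed cone it generates is $C$. For $x=x_z$, this set equals $(K_0-y_z)/L+C$, so the closed cone it generates is the half-space (10). Thus the problem belongs to $\mathcal P_3$, and $x_z\in S_{\varphi^z}(E)$ for every $z\in\Gamma$.

Finally, $x_z\in S_\varphi(E+(\varepsilon/L)q)$ implies $\varphi(y_z)\le\min_{K_0}\varphi+\varepsilon$. By Lemma 4.1 (ii), this holds for at most $3^d$ points $z$. Hence $N_3(\varepsilon/L)\gtrsim\varepsilon^{-\alpha_3}$. □

**Remark 4.1.** (i) Every solution counted above has a strictly positive scalarizing functional, so it is an $E$-Benson proper efficient solution in the sense of [6]. All such solutions are weakly efficient. Hence the four orders are unchanged if $WE(E)$ is replaced in Definition 2.1 by the set of $E$-Benson proper efficient solutions, which is the set scalarized in [6, Theorem 3.2].

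(ii) The bounds concern the worst case for each $\varepsilon$. The problems constructed for $\mathcal P_2$ (when $d>n$) and for $\mathcal P_3$ depend on $\varepsilon$, and the latter has a disconnected feasible set.
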